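# Wide and Deep Graph Neural Networks Are Stable without Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) can be retrained while they run, with each node updating its own copy of the filter taps and averaging it with those of its neighbors. The wide and deep GNN (WD-GNN) of Gao, Gama and Ribeiro does this for its linear part, but its stability analysis assumes that all copies are equal. This paper asks how much the running filter can amplify a signal while the copies disagree. We consider the delayed filter, in which signals and taps both travel one hop per sample. If every copy has order $K$ and gain at most $M$, the network can have gain of order $M\sqrt K$. We prove that when the averaging weights are matched to the shift operator, the worst-case gain for a fixed number of features is of order $M+\sqrt{M\eta K}$, where $\eta\le M$ bounds the learning steps. This holds for every graph sequence and any amount of disagreement. For one feature and $\eta=0$, the best constant is within one of the constant in the Carleson–Hunt maximal inequality for Fourier series, so the result is equivalent to that inequality. For arbitrarily many features, the best constant is $\frac1\pi\ln K+O(1)$. We also establish stability to relative link perturbations and give a transposed implementation whose constant is one.

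## 1. Introduction

Graph neural networks (GNNs) process network data through repeated exchanges between neighbors, which lets a trained model run on the network itself. A standard example is the decentralized control of a robot swarm [2]. The links of such a network change during operation, and a model trained offline loses accuracy. Gao, Gama and Ribeiro [1] addressed this with the wide and deep GNN (WD-GNN), the sum of a linear graph filter and a nonlinear GNN. During execution the GNN is frozen and the filter is retrained. Each node takes gradient steps on its own copy of the taps and averages that copy with those of its neighbors.

The work in [1] gives two guarantees. The first is stability to graph perturbations when all nodes use the same taps. The second is that the copies stay near a common optimizer, within a distance that includes the step size times a constant exponential in the number of nodes $N$. On a large or poorly connected network, the copies can be far apart, and neither guarantee describes the system that is running. We therefore ask: *if each node holds a well-behaved filter, is the network well behaved before the nodes agree?*

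Distributed learning of graph filters and GNNs has been studied further in [5]–[7], where the guarantees concern convergence of the parameters. The stability bounds in [3], [4] assume common taps. Filters with node-dependent taps [8] are analyzed in [9], [10] for a static graph and frozen taps, with first-order bounds whose constants are as large as $N^{3/2}$. Slowly varying filters at a single node are classical in adaptive control [11]. None of these analyses uses a distinctive feature of [1]: the taps are averaged over the same links that carry the signal.

This paper shows that this feature can take the place of consensus. We work with the delayed filter that [1] uses for robot swarms. The contributions are the following.

**(C1)** *Gain analysis (Section 4):* Under a local condition on the averaging weights, we bound the energy gain of the running filter without any assumption on connectivity or agreement. For a fixed number of features and learning steps of size $O(1/K)$, the bound depends on neither $N$ nor the filter order $K$.

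**(C2)** *Stability analysis (Section 5):* We prove that the same constant controls relative link perturbations of any size. This extends the gain bound to general symmetric weights and to the whole WD-GNN.

**(C3)** *Tightness analysis (Section 6):* We show that the bound is equivalent to the Carleson–Hunt inequality [12], [13]. Its dependence on the learning step is optimal, as is its growth in $K$ when there are many features.

The proofs build on several known ideas. The path space of Lemma 1 is a weighted version of Rota's dilation [14], and Definition 2 is a quantitative form of Harnack domination of contractions [15]. The use of the Carleson–Hunt inequality for multipliers of bounded variation is standard; see [16] for an extension. The logarithmic bounds use triangular truncation [17], Landau's polynomial [18], and an example of the kind known for matrix paraproducts [19], [20].

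Sections 2 and 3 describe the model, and Section 7 concludes. The paper is theoretical and reports no simulations.

## 2. Wide and Deep Graph Neural Networks

Consider $N$ nodes and a sequence of possibly directed graphs with shift operators $S_t\in\mathbb R^{N\times N}$, $t\in\mathbb Z$. Write $S_{t:u}=S_tS_{t-1}\cdots S_{u+1}$, with $S_{t:t}=I$. The input is a finitely supported sequence of graph signals $X_t\in\mathbb R^{N\times F}$, and the row $[X_t]_i$ is held by node $i$. Signals are measured in the Frobenius norm, and $\|X\|^2=\sum_t\|X_t\|^2$.

### 2.1 Wide part: Delayed graph filter with local taps

At time $t$, node $i$ holds taps $A_{i,t,k}\in\mathbb R^{F\times G}$ for $0\le k\le K$, where $K\ge1$. With one exchange per sample, its output is

$$
[Y_t]_i=\sum_{k=0}^K\,[S_{t:t-k}X_{t-k}]_i\,A_{i,t,k}. \tag{1}
$$

The *gain* is the norm of the linear map $X\mapsto Y$. The frequency response of node $i$ and its norm are

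$$
H_{i,t}(z)=\sum_{k=0}^KA_{i,t,k}z^k,\qquad \|H\|_\infty=\max_{z\in\mathbb T}\|H(z)\|_2, \tag{2}
$$

where $\mathbb T$ is the unit circle and $\|\cdot\|_2$ is the spectral norm. Integrals over $\mathbb T$ use normalized arc length.

Suppose that $\|S_t\|_2\le1$ and $\|H_{i,t}\|_\infty\le M$. If the taps are common and frozen, the gain is at most $M$. This is von Neumann's inequality $\|\sum_k C^k\otimes A_k\|\le\|H\|_\infty$ for a Hilbert space contraction $C$ [21], applied to $(X_t)\mapsto(S_tX_{t-1})$. For arbitrary local taps, the Cauchy–Schwarz inequality and Parseval's identity give only

$$
\|Y\|\le M\sqrt{K+1}\,\|X\|. \tag{3}
$$

### 2.2 Deep part: Frozen graph neural network

The deep part $\Phi$ has $L$ layers. Each applies a filter (1) with common frozen taps and response of norm at most $B$, followed by a pointwise 1-Lipschitz nonlinearity that vanishes at zero. With fixed scalars $\alpha_{\rm W},\alpha_{\rm D},\beta$, the output of the WD-GNN is

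$$
\Psi=\alpha_{\rm W}Y+\alpha_{\rm D}\Phi+\beta. \tag{4}
$$

## 3. Online Learning

**Distributed update.** The exchange at time $t$ also carries the taps, which evolve as

$$
H_{i,t}=\sum_{j=1}^N[W_t]_{ij}H_{j,t-1}+\Delta_{i,t}. \tag{5}
$$

The matrix $W_t$ is row stochastic, meaning nonnegative with unit row sums. In [1], the increment $\Delta_{i,t}$ is a local gradient step. We allow any real polynomial of degree at most $K$, subject to the following assumption.

**Assumption 1.** There are $M>0$ and $\eta\ge0$ such that $\|H_{i,t}\|_\infty\le M$ and $\|\Delta_{i,t}\|_\infty\le\eta$ for all $i$ and $t$.

Averaging preserves the first bound, so each node can enforce it by shortening its own steps. A gradient step of Euclidean length $\gamma$ satisfies the second bound with $\eta=\gamma\sqrt{K+1}$. A run that starts at a finite time is covered by taking $S_t=W_t=I$ and zero increments before the start.

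**Averaging weights.** We relate the weights to the shift operator through the condition that appears in Schur's test.

**Definition 1 (Matched pair).** A shift operator $S$ and a row stochastic matrix $W$ are *matched* if $[S]_{ij}=0$ whenever $[W]_{ij}=0$, and

$$
\sum_{i:\,[W]_{ij}>0}\frac{[S]_{ij}^2}{[W]_{ij}}\le1\qquad\text{for every node } j. \tag{6}
$$

The condition involves only neighbors, and it implies $\|S\|_2\le1$. Direct substitution shows that the following pairs are matched.

- Any doubly stochastic $W$ with any $S$ such that $|[S]_{ij}|\le[W]_{ij}$. This includes $S=W$.
- The normalized adjacency matrix $[S]_{ij}=a_{ij}/\sqrt{\delta_i\delta_j}$ with neighbor averaging $[W]_{ij}=a_{ij}/\delta_i$. Here $a_{ij}=a_{ji}\ge0$ are link weights and $\delta_i>0$ are degrees.
- The adjacency matrix $S$ of a connected undirected graph, scaled to have norm one, with $[W]_{ij}=[S]_{ij}\phi_j/\phi_i$. Here $\phi$ is the Perron vector.

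**Remark 1.** In (1), a node uses its taps after the current exchange. The indexing of [1] uses them before it. Proposition 2 covers that convention.

## 4. Gain Analysis

In this section, we bound the gain of (1) under the update (5). We need the Carleson–Hunt theorem [12], [13], which says that there is a finite constant $C_{\rm CH}$ such that

$$
\int_{\mathbb T}\max_{1\le r\le m}\Big|\sum_{t=1}^rc_tz^t\Big|^2\le C_{\rm CH}^2\sum_{t=1}^mc_t^2 \tag{7}
$$

for all $m$ and all real $c_1,\dots,c_m$. We take $C_{\rm CH}$ to be the least such constant. With $n=\min\{F,G\}$, define

$$
\Gamma=\min\Big\{1+C_{\rm CH}\sqrt n,\ \ \frac73+\frac{\ln K}{\pi}\Big\},\qquad M_\eta=M+2\sqrt{M\eta K}. \tag{8}
$$

**Theorem 1.** Let $(S_t,W_t)$ be matched for every $t$, and let the responses satisfy (5) and Assumption 1. Then, for every input,

$$
\|Y\|\le\Gamma M_\eta\|X\|. \tag{9}
$$

*Proof.* See Appendix A. ∎

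Theorem 1 separates two costs. The factor $\Gamma$ is the cost of disagreement, and for one feature it is at most an absolute constant. The factor $M_\eta$ includes the cost of learning, and it is at most $3M$ once $\eta\le M/K$. Neither depends on the size or connectivity of the network.

The bound holds for every realization, so the graphs and increments may depend on the signals, as they do in a feedback loop. It also turns parameter errors into output errors. Suppose that all copies are within $\delta$ of a common response $H_t^*$ that moves by at most $\eta^*$ per step. Applying (9) to $H_{i,t}-H^*_t$ bounds the output error by $\Gamma\big(\delta+2\sqrt{\delta(\eta+\eta^*)K}\big)\|X\|$.

**Transposed implementation.** The cost of disagreement disappears if each node applies its taps before transmitting. Let

$$
\tilde Y_t=\sum_{k=0}^KS_{t:t-k}Z_{t-k,k},\qquad [Z_{u,k}]_i=[X_u]_iA_{i,u,k}. \tag{10}
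$$

For common frozen taps, (10) equals (1). It also needs only one exchange per sample, since $\tilde Y_t=R_{t,0}$ for the recursion $R_{t,k}=S_tR_{t-1,k+1}+Z_{t,k}$ with $R_{t,K+1}=0$.

**Proposition 1.** Under the hypotheses of Theorem 1, $\|\tilde Y\|\le M_\eta\|X\|$ for all $F$ and $G$.

*Proof.* See Appendix D. ∎

## 5. Stability Analysis

We now compare the outputs produced by one trajectory of taps on two graph sequences. We measure a perturbation relative to the energy that the shifts dissipate.

**Definition 2 (Relative link perturbation).** Let $S$ and $\hat S$ have spectral norm at most one. We write $d(S,\hat S)\le\varepsilon$ if, for all $x,y\in\mathbb R^N$,

$$
|y^{\mathsf T}(\hat S-S)x|^2\le\varepsilon^2\big(\|y\|^2-\|S^{\mathsf T}y\|^2\big)\big(\|x\|^2-\|\hat Sx\|^2\big). \tag{11}
$$

This model differs from the model $\hat S=S+ES+SE$ of [1], [3]. It describes relative errors in the link weights of a diffusion. To see this, let $\Lambda$ and $\hat\Lambda$ be Laplacians with spectra in $[0,2-a]$, where $a>0$, whose link weights differ by factors in $[1/\kappa,\kappa]$. Then $\kappa^{-1}\Lambda\preceq\hat\Lambda\preceq\kappa\Lambda$. Diagonalizing the two quadratic forms simultaneously and applying the Cauchy–Schwarz inequality gives

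$$
|y^{\mathsf T}(\Lambda-\hat\Lambda)x|\le(\kappa^{1/2}-\kappa^{-1/2})\,(y^{\mathsf T}\Lambda y)^{1/2}(x^{\mathsf T}\hat\Lambda x)^{1/2}.
$$

Since $I-(I-\Lambda)^2\succeq a\Lambda$, and likewise for $\hat\Lambda$, we obtain

$$
d(I-\Lambda,I-\hat\Lambda)\le(\kappa^{1/2}-\kappa^{-1/2})/a. \tag{12}
$$

**Theorem 2.** Assume the hypotheses of Theorem 1, and let $d(S_t,\hat S_t)\le\varepsilon$ for every $t$. Let $\hat Y$ and $\hat\Psi$ be the outputs (1) and (4) with the shifts $\hat S_t$ and the same taps. Then

$$
\|\hat Y-Y\|\le\varepsilon\,\Gamma M_\eta\|X\|,\qquad
\|\hat\Psi-\Psi\|\le\varepsilon\big(|\alpha_{\rm W}|\Gamma M_\eta+|\alpha_{\rm D}|LB^L\big)\|X\|. \tag{13}
$$

*Proof.* See Appendix B. ∎

Theorem 2 has no factor depending on $N$ and no second-order remainder. Moreover, $\varepsilon$ may be large and $\hat S_t$ need not be matched to $W_t$. This removes the need for exact matching on undirected graphs.

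**Corollary 1.** Let $S_t$ and $W_t$ be symmetric stochastic matrices with the same support, whose diagonal entries and nonzero entries are all at least $w>0$. Under (5) and Assumption 1,

$$
\|Y\|\le\big(1+\tfrac12w^{-3/2}\big)\Gamma M_\eta\|X\|.
$$

*Proof.* The pair $(W_t,W_t)$ is matched. By Gershgorin's theorem, (12) applies with $a=2w$ and $\kappa=1/w$, so $d(W_t,S_t)\le\frac12w^{-3/2}$. Add (9) and (13). ∎

A lower bound on the weights, which [1] also assumes, lets us treat the other timing convention as well.

**Proposition 2.** Suppose that $[W_t]_{ii}\ge w>0$ for all $i,t$, and that the wide part uses $A_{i,t-1,k}$ in place of $A_{i,t,k}$. Then Theorems 1 and 2 and Corollary 1 hold with $\Gamma+2\sqrt{n/w}$ in place of $\Gamma$.

*Proof.* See Appendix D. ∎

## 6. Tightness Analysis

We next examine each ingredient of Theorem 1. Let $\Gamma^*(F,G,K)$ be the supremum of the gain over all $N$, all matched sequences, and all responses satisfying (5) and Assumption 1 with $M=1$ and $\eta=0$.

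**Theorem 3.** The following statements hold.

**(a)** $C_{\rm CH}\le\sup_K\Gamma^*(1,1,K)\le C_{\rm CH}+1$.

**(b)** $\Gamma^*(F,G,K)\ge\frac1\pi\big(\ln\min\{F,G,K+1\}-1\big)$. Hence $\Gamma^*(F,G,K)=\frac1\pi\ln K+O(1)$ whenever $F,G>K$.

**(c)** For every $K$ and $0<\eta\le M$, there are responses satisfying Assumption 1 with gain at least $M_\eta/15$, already for $N=F=G=1$ and $S_t=W_t=1$.

**(d)** For every $0<a<1$, there are symmetric stochastic matrices $S_t,W_t$ on the same links for which the sums in (6) are at most $1/(1-a)$, and responses with $F=G=M=1$ and $\eta=0$ for which the gain is at least $a\sqrt K$.

*Proof.* See Appendix C. ∎

The lower bound in (a) is proved without assuming that $C_{\rm CH}$ is finite, and it uses only pairwise averaging with $S_t=W_t$. Any gain bound that is uniform in $N$ and $K$, even for this simplest protocol, therefore implies (7). In particular, it implies that the Fourier series of every square integrable function converges almost everywhere.

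Part (c) shows that, for a fixed number of features, the worst network is only a constant factor worse than a single adaptive filter. Part (d) shows that the threshold one in (6) cannot be raised, and that the order $\sqrt K$ in (3) does occur.

**Remark 2.** The delay is essential in this generality. On a directed cycle with nodes $0,\dots,K$, let $S=W$ be the cyclic shift and give node $i$ the response $z^i$. The filter that makes $K$ exchanges per sample maps an impulse at node $0$ to the all-ones vector, so its gain is $\sqrt{K+1}$.

## 7. Conclusions

This paper studied the filter that a WD-GNN executes while its nodes hold different taps. When the taps travel with the signal, disagreement costs only a constant factor in gain and in sensitivity to link perturbations, for any fixed number of features. For one feature, the optimal gain factor is within one of the Carleson–Hunt constant. For arbitrarily many features it is $\frac1\pi\ln K+O(1)$, and the transposed implementation removes it.

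Two questions remain open. For $1\ll n\ll K$, our bounds place the optimal factor between orders $\ln n$ and $\min\{\sqrt n,\ln K\}$. Also, Theorem 2 compares outputs for one trajectory of taps, and does not bound how a perturbation changes what the nodes learn.

## Appendix A. Proof of Theorem 1

Lemmas 1–3 are stated and proved in Appendix E. Call a family of responses *free from time $s$* if it satisfies (5) with zero increments for $t>s$. Let $Q_t$ extract the coefficient of $z^t$ from a polynomial.

**Free responses.** Let the input be supported in $[0,T]$. Let the responses be free from a time $s\in[0,T]$, with $\|H_{i,s}\|_\infty\le1$. We first prove

$$
\sum_{t=s}^T\|Y_t\|^2\le\Gamma^2\|X\|^2. \tag{14}
$$

We may assume that no $W_t$ has a zero column. Otherwise, add a node that has a uniform row in $W_t$ and weight zero in all other rows, and pad $S_t$, the input and the initial responses with zeros. The pairs remain matched and the original outputs do not change.

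Take $v_t$, $E_t$ and $J_t$ from Lemma 1, with $J_t$ acting on matrices column by column. Define the random polynomial $h=H_{v_s,s}$ and put $h_t=E_th$. By Lemma 1(i) and induction,

$$
h_t=H_{v_t,t}\qquad(t\ge s).
$$

Consider any polynomial $f=\sum_{u=0}^Tz^uf^{(u)}$ whose coefficients are random row vectors of length $F$. Put $f_t=E_tf$, and $f^{(u)}=0$ for $u<0$. The formula for $J_t^*$ in Lemma 1(ii) and the identity $J_t^*E_t=J_t^*$ give

$$
[J_t^*Q_t(f_th_t)]_i=\sum_{k=0}^K[J_t^*f^{(t-k)}]_i\,A_{i,t,k}\qquad(t\ge s). \tag{15}
$$

Choose $f^{(u)}=J_uX_u$. This coefficient is $\mathcal F_u$-measurable, and $\|f\|=\|X\|$. Since $J_t^*J_u=S_{t:u}$, the right side of (15) is $[Y_t]_i$. As $J_t^*$ is a contraction, Lemma 2 gives (14).

**Learning.** Fix integers $s$ and $\ell\ge1$. For $s\le t<s+\ell$, unrolling (5) gives

$$
H_{i,t}=\sum_j[W_{t:s}]_{ij}H_{j,s}+\sum_{r=s+1}^t\sum_j[W_{t:r}]_{ij}\Delta_{j,r}, \tag{16}
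$$

where $W_{t:r}=W_t\cdots W_{r+1}$. Thus the responses are the sum of one free family of norm at most $M$ and $\ell-1$ free families of norm at most $\eta$, each taken to be zero before it starts.

The outputs in this window depend only on the inputs in $[s-K,s+\ell-1]$. Relabel that interval as $[0,T]$, apply (14) to each family, and use the triangle inequality:

$$
\sum_{t=s}^{s+\ell-1}\|Y_t\|^2\le\Gamma^2\big(M+(\ell-1)\eta\big)^2\sum_{u=s-K}^{s+\ell-1}\|X_u\|^2 .
$$

Summing over $s\in\mathbb Z$ yields

$$
\|Y\|\le\Gamma\big(M+(\ell-1)\eta\big)\sqrt{1+K/\ell}\;\|X\|. \tag{17}
$$

If $\eta=0$, let $\ell\to\infty$. Otherwise, put $q=\sqrt{\eta K/M}$ and $\ell=\lceil Mq/((1+q)\eta)\rceil$. Then

$$
M+(\ell-1)\eta\le M\,\frac{1+2q}{1+q},\qquad 1+\frac K\ell\le1+q(1+q)\le(1+q)^2 .
$$

The constant in (17) is therefore at most $\Gamma M(1+2q)=\Gamma M_\eta$. ∎

## Appendix B. Proof of Theorem 2

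**The wide part.** Consider first free responses, as in Appendix A. If a node is added, pad $\hat S_t$ with zeros, which preserves (11). Apply Lemma 3 to each column of each $X_u$. This gives $\mathcal F_u$-measurable coefficients $f^{(u)}$ with

$$
\|f^{(u)}\|\le\varepsilon\|X_u\|,\qquad J_t^*f^{(u)}=(\hat S_{t:u}-S_{t:u})X_u\quad(u\le t\le T).
$$

For this $f$, the right side of (15) is $[\hat Y_t-Y_t]_i$. Lemma 2 then gives (14) for $\hat Y-Y$, with $\varepsilon\Gamma$ in place of $\Gamma$.

The difference $\hat Y_t-Y_t$ is linear in the taps and depends only on the inputs in $[t-K,t]$. Hence the argument from (16) onward applies unchanged and proves the first inequality in (13).

**The deep part.** For common frozen taps, $h$ is deterministic and $Q_t(f_th)=E_tQ_t(fh)$. By Parseval's identity, the conclusion of Lemma 2 then holds with $\Gamma=1$. The filter of each layer therefore changes by at most $\varepsilon B$ in operator norm.

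By von Neumann's inequality, each layer is $B$-Lipschitz on both graph sequences, and it maps zero to zero. Replacing the layers one at a time gives $\|\hat\Phi-\Phi\|\le\varepsilon LB^L\|X\|$. Substituting both bounds into (4) proves the second inequality. ∎

## Appendix C. Proof of Theorem 3

The upper bounds follow from Theorem 1.

Parts (a) and (b) use the following network. Its nodes are the sign vectors $e\in\{\pm1\}^m$. At time $r+1$, for $1\le r\le m$, the matrix $S_{r+1}=W_{r+1}$ averages each node with the node that differs from it only in coordinate $r$. At all other times, $S_t=W_t=I$. Thus, at time $t\in[1,m]$, both the taps and the signals have been averaged over $e_1,\dots,e_{t-1}$.

**Part (a).** Take real $c_1,\dots,c_m$ with $\sum_tc_t^2=1$. Put

$$
P_r(z)=\sum_{t=1}^rc_tz^t,\qquad \lambda^2=\int_{\mathbb T}\max_r|P_r|^2 .
$$

Let $I_r\subseteq\mathbb T$ be the set on which $r$ is the first index attaining the maximum. These sets partition $\mathbb T$ and are invariant under conjugation. Hence the functions

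$$
H_e=\sum_{r=1}^me_r1_{I_r},\qquad \mathcal X_e=\sum_{r=1}^me_r1_{I_r}P_r
$$

have real Fourier coefficients. They satisfy $|H_e|=1$ and $\|\mathcal X_e\|_{L^2}=\lambda$.

For even $K$, let $\sigma$ denote the Fejér mean of degree $K/2$. Give node $e$ the initial response $z^{K/2}\sigma H_e$, which is a polynomial of degree at most $K$ and norm at most one. Let its input at time $u$ be the coefficient of $z^u$ in $z^{-K/2}\sigma\mathcal X_e$. All input arrives in $[-K,0]$, before any averaging.

By (1), the output at time $t\in[1,m]$ is the coefficient of $z^t$ in the product of the averages of $\sigma H_e$ and $\sigma\mathcal X_e$ over $e_1,\dots,e_{t-1}$. Fejér means converge in $L^2$. So, as $K\to\infty$, this output tends to

$$
y_t=\int_{\mathbb T}\Big(\sum_{r\ge t}e_r1_{I_r}\Big)\Big(\sum_{r\ge t}e_r1_{I_r}P_r\Big)\bar z^{\,t}=\sum_{r\ge t}\int_{I_r}P_r\,\bar z^{\,t}.
$$

It follows that

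$$
\Big(\sum_{t=1}^my_t^2\Big)^{1/2}\ge\sum_{t=1}^mc_ty_t=\sum_{r=1}^m\int_{I_r}|P_r|^2=\lambda^2 .
$$

The input norm at each node tends to $\lambda$, so $\sup_K\Gamma^*(1,1,K)\ge\lambda$. The supremum of $\lambda$ over $m$ and $c$ is $C_{\rm CH}$.

**Part (b).** Let $m=\min\{F,G,K+1\}$, and use only $m$ input and $m$ output features. Let $C$ be the $m\times m$ matrix with zero diagonal and $C_{rt}=1/(\pi(r-t))$ for $r\ne t$. Hilbert's inequality gives $\|C\|_2\le1$. Give node $e$ the initial response

$$
H_e(z)=\operatorname{diag}(e)\,C\,\operatorname{diag}(e)\,\operatorname{diag}(1,z,\dots,z^{m-1}).
$$

Let its only input be the unit row vector $e/\sqrt m$ at time $1$.

At time $t\in[1,m]$, only tap $t-1$ acts, and only column $t$ of that tap can be nonzero. Feature $t$ of the output equals $e_t\sum_{r>t}C_{rt}/\sqrt m$. By the Cauchy–Schwarz inequality, the output norm at each node is at least

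$$
\frac1m\sum_{t=1}^m\sum_{r>t}C_{rt}=\frac1{\pi m}\sum_{l=1}^{m-1}\frac{m-l}{l}\ge\frac{\ln m-1}{\pi}.
$$

**Part (c).** A constant response attains gain $M$. It suffices to attain $\sqrt{M\eta K}/7$ as well, since the larger of these two numbers is at least $M_\eta/15$.

Choose a power of two $l$ with $M/\eta<l\le2M/\eta$, so that $l\ge2$. If $l>K$, then $\sqrt{M\eta K}<\sqrt2M$ and we are done. Otherwise, let $R$ be the Rudin–Shapiro polynomial of degree $l-1$, which has coefficients $\pm1$ and satisfies $\|R\|_\infty\le\sqrt{2l}$ [22]. For $t=bl+u$, with $0\le u<l$ and $0\le b<\lfloor K/l\rfloor$, set

$$
H_t(z)=\eta\min\{u,l-u\}\,z^{bl}R(z)/\sqrt{2l}.
$$

Set $H_t=0$ at all other times. Assumption 1 holds.

For a unit impulse at time zero, the output at time $t$ is the coefficient of $z^t$ in $H_t$. Since $\sum_u\min\{u,l-u\}^2\ge l^3/12$, each block contributes energy at least $\eta^2l^2/24$. There are at least $K/(2l)$ blocks, so the total is at least $\eta^2lK/48\ge M\eta K/49$.

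**Part (d).** Use nodes $0,\dots,K$. For $1\le t\le K$, let $S_t$ swap nodes $t-1$ and $t$, and let $S_t=I$ otherwise. Put $W_t=aI+(1-a)S_t$. The sums in (6) are at most $1/(1-a)$.

Give node $i$ the initial response $z^i$. Then $H_{t,t}=az^t+(1-a)H_{t-1,t-1}$, where the last polynomial has degree less than $t$. An impulse at node $0$ and time $0$ reaches node $t$ at time $t$ and produces the output $a$ there. The gain is at least $a\sqrt K$. ∎

## Appendix D. Proofs of Propositions 1 and 2

**Proposition 1.** Use the notation of Appendix A, with responses free from time $s$, input supported in $[s,T]$, and $f^{(u)}=J_uX_u$. For $u\ge s$, we have $E_u\big(f^{(u)}Q_kh\big)=J_uZ_{u,k}$. Since $J_t^*=J_t^*E_u$ for $u\le t$, it follows that

$$
J_t^*Q_t(fh)=\tilde Y_t .
$$

Parseval's identity gives $\sum_{t\le T}\|\tilde Y_t\|^2\le\|fh\|^2\le\|X\|^2$, and $T$ may be taken arbitrarily large.

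For general responses, let $X^s$ be the restriction of $X$ to $[s,s+\ell-1]$, and let $\tilde Y^s$ be its output. By (16) and the free case, $\|\tilde Y^s\|\le(M+(\ell-1)\eta)\|X^s\|$. Moreover, $\tilde Y=\ell^{-1}\sum_s\tilde Y^s$, and at most $\ell+K$ terms are nonzero at any time. Hence

$$
\|\tilde Y\|^2\le\frac{\ell+K}{\ell^2}\sum_s\|\tilde Y^s\|^2\le\Big(1+\frac K\ell\Big)\big(M+(\ell-1)\eta\big)^2\|X\|^2 .
$$

Choose $\ell$ as in Appendix A. ∎

**Proposition 2.** Consider responses free from time $s$ with norm at most one, and let $f$ be the polynomial of Appendix A or Appendix B. For $t>s$, put

$$
D_t=h_{t-1}-h_t,\qquad \tilde D_t=H_{v_t,t-1}-H_{v_t,t}.
$$

As in (15), using the earlier taps changes $Y_t$, or $\hat Y_t-Y_t$ respectively, by $J_t^*Q_t(f_t\tilde D_t)$.

Given $\mathcal F_t$, the event $v_{t-1}=v_t$ has probability at least $w$, and on this event $D_t=\tilde D_t$. Inequality (18) below and Doob's $L^2$ maximal inequality then give

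$$
w\sum_{t>s}\|f_t\tilde D_t\|^2\le\sum_{t>s}\|f_tD_t\|^2\le n\int_{\Omega\times\mathbb T}\max_t|f_t|^2\le4n\|f\|^2 .
$$

Thus (14) and its analogue for $\hat Y-Y$ hold over $t>s$, with $\Gamma+2\sqrt{n/w}$ in place of $\Gamma$. Now repeat the argument from (16) with output windows $[s+1,s+\ell]$. The proofs for the deep part and for Corollary 1 are unchanged. ∎

## Appendix E. Lemmas

**Lemma 1.** Let $(S_t,W_t)$, $1\le t\le T$, be matched pairs in which no $W_t$ has a zero column. There are a finite set $\Omega$ with a measure $\mu$, $\sigma$-algebras $\mathcal F_0\supseteq\dots\supseteq\mathcal F_T$ with conditional expectations $E_t$, and $\mathcal F_t$-measurable functions $v_t:\Omega\to\{1,\dots,N\}$ and $\rho_t:\Omega\to\mathbb R$ with the following properties.

(i) Given $\mathcal F_t$, the event $v_{t-1}=j$ has probability $[W_t]_{v_tj}$.

(ii) The map $J_tx=\rho_t[x]_{v_t}$ is an isometry from $\mathbb R^N$ into $L^2(\mu)$. Its adjoint is $[J_t^*\varphi]_i=\int\rho_t\varphi\,1_{\{v_t=i\}}\,d\mu$, and $J_t^*J_u=S_{t:u}$ for $u\le t$.

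*Proof.* Let $\Omega$ consist of the tuples $(v_0,\dots,v_T,\xi_1,\dots,\xi_T)$ of nodes $v_t$ and signs $\xi_t$, with mass

$$
2^{-T}\prod_{t=1}^T[W_t]_{v_tv_{t-1}}.
$$

Discard the tuples of zero mass. Let $\mathcal F_t$ be generated by $v_t,\dots,v_T$ and $\xi_{t+1},\dots,\xi_T$. Row stochasticity gives (i) and $\mu(v_T=i)=1$. The sign $\xi_t$ is fair and independent of $\mathcal F_t$ and $v_{t-1}$.

By (6), we can choose real numbers $c_{t,j}$ such that

$$
c_{t,j}^2\sum_i[W_t]_{ij}=1-\sum_{i:\,[W_t]_{ij}>0}\frac{[S_t]_{ij}^2}{[W_t]_{ij}}.
$$

Define $\rho_T=1$ and

$$
\rho_{t-1}=\rho_t\Big(\frac{[S_t]_{v_tv_{t-1}}}{[W_t]_{v_tv_{t-1}}}+\xi_tc_{t,v_{t-1}}\Big).
$$

We claim that $\int\rho_t^21_{\{v_t=j\}}d\mu=1$ for all $j$. This holds at $t=T$. If it holds at $t$, conditioning on $\mathcal F_t$ gives

$$
\int\rho_{t-1}^21_{\{v_{t-1}=j\}}d\mu=\sum_{i:\,[W_t]_{ij}>0}\Big(\frac{[S_t]_{ij}^2}{[W_t]_{ij}}+[W_t]_{ij}c_{t,j}^2\Big)=1 .
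$$

Hence every $J_t$ is an isometry, and the formula for its adjoint is immediate. The same conditioning gives $E_tJ_{t-1}=J_tS_t$. Iterating yields $E_tJ_u=J_tS_{t:u}$, so $J_t^*J_u=J_t^*E_tJ_u=S_{t:u}$. ∎

**Lemma 2.** On the space of Lemma 1, let $h$ be a random real $F\times G$ matrix polynomial of degree at most $K$, with $\|h\|_\infty\le1$ everywhere. Let $f=\sum_{u=0}^Tz^uf^{(u)}$, where $f^{(u)}$ is a real $\mathcal F_u$-measurable row vector. Put $h_t=E_th$ and $f_t=E_tf$. Then

$$
\sum_{t=0}^T\|Q_t(f_th_t)\|^2_{L^2(\Omega)}\le\Gamma^2\|f\|^2_{L^2(\Omega\times\mathbb T)}.
$$

*Proof.* Write $|\cdot|$ for the pointwise Frobenius norm, and put $D_t=h_{t-1}-h_t$.

*An embedding inequality.* Fix $z$, and let $b_t\ge0$ be $\mathcal F_t$-measurable. We claim that

$$
\int\sum_{t=1}^Tb_t|D_t|^2\,d\mu\le n\int\max_tb_t\,d\mu. \tag{18}
$$

Put $b_t^*=\max_{r\ge t}b_r$ and $b_{T+1}^*=0$. Then

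$$
\sum_tb_t|D_t|^2\le\sum_{r=1}^T(b_r^*-b_{r+1}^*)\sum_{t=1}^r|D_t|^2 .
$$

Each factor $b_r^*-b_{r+1}^*$ is nonnegative and $\mathcal F_r$-measurable. Orthogonality of martingale differences gives $E_r\sum_{t\le r}|D_t|^2=E_r|h_0|^2-|h_r|^2\le n$. Integrating proves (18).

*The bound $1+C_{\rm CH}\sqrt n$.* By duality, it suffices to test against real $\mathcal F_t$-measurable row vectors $\psi_t$ with $\sum_t\|\psi_t\|^2=1$. For these,

$$
\sum_t\langle Q_t(f_th_t),\psi_t\rangle=\Big\langle f,\sum_tz^t\psi_th_t^*\Big\rangle .
$$

The tail $U_t=\sum_{r=t}^Tz^r\psi_r$ is $\mathcal F_t$-measurable. Summation by parts gives

$$
\sum_{t=0}^Tz^t\psi_th_t^*=U_0h_0^*-\sum_{t=1}^TU_tD_t^* .
$$

The first term has norm at most $\|U_0\|=1$. Each $U_tD_t^*$ is $\mathcal F_{t-1}$-measurable and is annihilated by $E_t$, so these terms are orthogonal. By (18),

$$
\Big\|\sum_tU_tD_t^*\Big\|^2\le n\int_{\Omega\times\mathbb T}\max_t|U_t|^2\le nC_{\rm CH}^2 .
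$$

The last step applies (7) at each point of $\Omega$ and to each feature, with the coefficients in reverse order. This proves the first bound.

*The logarithmic bound.* Since $Q_t(f_th_t)=E_tQ_t(f_th)$, it suffices to bound the sequence $Q_t(f_th)$. The differences $g_s=f_s-f_{s+1}$, $0\le s<T$, are orthogonal and satisfy

$$
\sum_s\|g_s\|^2\le\|f\|^2,\qquad f_t=f-\sum_{s<t}g_s .
$$

The coefficient $f^{(u)}$ is $\mathcal F_{s+1}$-measurable for $u>s$, so $g_s$ has degree at most $s$. Hence $Q_t(g_sh)=0$ for $t>s+K$.

Consider Landau's polynomial

$$
p(\zeta)=\zeta\Big(\sum_{k=0}^{K-1}\binom{2k}{k}4^{-k}\zeta^k\Big)^2=\sum_lp_l\zeta^l .
$$

The inner sum truncates the series of $(1-\zeta)^{-1/2}$. Therefore $p_l=1$ for $1\le l\le K$, while $p_l=0$ for $l\le0$. It follows that

$$
\sum_{s<t}Q_t(g_sh)=\sum_sp_{t-s}Q_t(g_sh)=\int_{\zeta\in\mathbb T}p(\zeta)\,\zeta^{-t}\,Q_t\Big(\sum_s\zeta^sg_sh\Big).
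$$

For each $\zeta$, orthogonality gives $\|\sum_s\zeta^sg_sh\|\le\|f\|$. Minkowski's inequality and Parseval's identity now yield

$$
\Big(\sum_t\|Q_t(f_th)\|^2\Big)^{1/2}\le\Big(1+\int_{\mathbb T}|p|\Big)\|f\| .
$$

Finally, $\binom{2k}{k}4^{-k}\le(\pi k)^{-1/2}$ for $k\ge1$, so

$$
\int_{\mathbb T}|p|=\sum_{k=0}^{K-1}\binom{2k}{k}^216^{-k}\le1+\frac{1+\ln K}{\pi}.
$$

Since $1/\pi<1/3$, this proves the second bound. ∎

**Lemma 3.** In the setting of Lemma 1, let $d(S_t,\hat S_t)\le\varepsilon$ for all $t$. For every $u\in[0,T]$ and $x\in\mathbb R^N$, there is a real $\mathcal F_u$-measurable function $g$ with $\|g\|\le\varepsilon\|x\|$ and

$$
J_t^*g=(\hat S_{t:u}-S_{t:u})x\qquad(u\le t\le T).
$$

*Proof.* Put $V_r=J_r-J_{r-1}S_r^{\mathsf T}$. Lemma 1(ii) gives

$$
V_r^*V_r=I-S_rS_r^{\mathsf T},\qquad
J_t^*V_r=\begin{cases}0,&t<r,\\ S_{t:r}(I-S_rS_r^{\mathsf T}),&t\ge r.\end{cases}
$$

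In particular, the ranges of the maps $V_r$ are mutually orthogonal.

Let $x_r=\hat S_{r:u}x$. For $r>u$, inequality (11) shows that the functional $V_ry\mapsto y^{\mathsf T}(\hat S_r-S_r)x_{r-1}$ is well defined on the range of $V_r$. Its squared norm is at most $\varepsilon^2(\|x_{r-1}\|^2-\|x_r\|^2)$. Represent it by an element $V_ry_r$ of that range. Then

$$
(I-S_rS_r^{\mathsf T})y_r=(\hat S_r-S_r)x_{r-1},\qquad \|V_ry_r\|^2\le\varepsilon^2\big(\|x_{r-1}\|^2-\|x_r\|^2\big).
$$

The function $g=\sum_{r=u+1}^TV_ry_r$ is $\mathcal F_u$-measurable. Orthogonality and telescoping give $\|g\|\le\varepsilon\|x\|$. Finally,

$$
J_t^*g=\sum_{r=u+1}^tS_{t:r}(\hat S_r-S_r)\hat S_{r-1:u}\,x=(\hat S_{t:u}-S_{t:u})x. \qquad ∎
$$
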